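# A regularization semismooth Newton method for $P_0$-NCPs with the optimal rate exponent at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear complementarity problems in $\mathbb R^n$ given by a continuously differentiable $P_0$-function $F$ with a nonempty bounded solution set, or by a continuously differentiable monotone function with a nonempty solution set. We add a safeguard, costing one evaluation per iteration, to the regularization semismooth Newton method based on the generalized Fischer–Burmeister function. The residual of the $k$th iterate is then $O(\exp(-ck^{1/n}))$, where $c>0$ depends on the problem. Suppose also that $F'$ is locally Lipschitz and that, at every solution, zero has algebraic multiplicity at most $d\ge1$ as an eigenvalue of each active principal submatrix of $F'$. Then the residual is $O(\exp(-ck^{1/d}))$. No error bound, strict complementarity or isolatedness of solutions is needed, and superlinear (quadratic) convergence at nonsingular solutions is retained. We also prove that no deterministic or randomized method using function values and derivatives can improve the exponent $1/d$, even for $C^\infty$ problems with a unique solution.

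*Keywords:* Nonlinear complementarity problem; $P_0$-function; Semismooth Newton method; Singular solution; Rate of convergence

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Its solution set is denoted by $S$. For fixed $p>1$, the generalized Fischer–Burmeister function $\phi_p(a,b)=\|(a,b)\|_p-a-b$ vanishes exactly when $a,b\ge0$ and $ab=0$. With the Tikhonov regularization $F_\varepsilon(x)=F(x)+\varepsilon x$ and $z=(\varepsilon,x)$, put

$$\Phi_p(z)=\big(\phi_p(x_i,F_{\varepsilon,i}(x))\big)_{i=1}^n,\qquad H_p(z)=\begin{pmatrix}\varepsilon\\ \Phi_p(z)\end{pmatrix},\qquad G_p(z)=\tfrac12\|H_p(z)\|_2^2 .$$

Problem (1) amounts to $H_p(z)=0$. We write $\Phi_p(x)=\Phi_p(0,x)$ and call $\|\Phi_p(x)\|$ the residual of $x$.

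A damped Newton method for this system was proposed by Sun [18] for $p=2$ and extended to all $p>1$ by Chen and Pan [2]. If $F$ is a $P_0$-function and $S$ is nonempty and bounded, the iterates are bounded and accumulate only at solutions [2, Theorem 4.1]. The same holds for solvable problems with a monotone Lipschitz map [2, Theorem 4.2]. A rate is obtained only when all generalized Jacobians at the limit are nonsingular [2, Theorem 4.3].

The other rate results that we know also need additional structure. Global linear convergence of continuation methods rests on uniformly bounded inverse Jacobians [1]. Superlinear convergence at singular solutions has been proved for monotone problems under strict complementarity in the linear case [9], or under Lipschitzian or Hölderian error bounds [5,11]. Local linear convergence is known under 2-regularity, from suitable starting points [10,14]. Polynomial bounds hold for linear problems with $P_*(\kappa)$-matrices; see [12] for a recent one. We know of no rate under the bare hypotheses of [2, Theorem 4.1].

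The purpose of this paper is to supply such a rate and to determine how it depends on the singularity. We attach to each solution an integer $d(x^*)\in\{0,\dots,n\}$, its *degeneracy*, which is zero exactly at $R$-regular solutions. For a safeguarded version of the method of [2], applied to a $P_0$ problem with $S$ nonempty and bounded or to a solvable monotone problem, we prove the following.

- The residual is $O(\exp(-ck^{1/n}))$. If $F'$ is locally Lipschitz and all solutions have degeneracy at most $d\ge1$, it is $O(\exp(-ck^{1/d}))$ (Theorem 4.1). In particular, $d=1$ gives linear convergence of the residual in every dimension.
- Superlinear (quadratic) convergence at nonsingular solutions is preserved (Theorem 4.2).

We then show that the exponent $1/d$ is optimal for every $1\le d\le n$ (Theorem 5.1). This lower bound concerns the asymptotic behavior on a single smooth problem. It rules out a general linear rate when $d\ge2$.

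The safeguard eliminates a regular block of variables by Newton's method, as in a Lyapunov–Schmidt reduction, and treats the remaining variables by nested bisection. Nested bisection is known from the computation of fixed points of nonexpansive maps and contractions [8,16]. The lower bound borrows the idea of hiding one binary search behind another from the herringbone construction for Tarski fixed points [6], which is iterated in [3]. Asymptotic lower bounds for scalar equations appear in [17].

Throughout, $\|\cdot\|$ is the maximum norm and $M_{\mathscr I\mathscr K}$ is the submatrix of $M$ with rows $\mathscr I$ and columns $\mathscr K$. An *evaluation* means computing $F$ and $F'$ at one point. Arithmetic is exact.

## 2. Preliminaries

We begin with the classes of maps and the known facts that we use.

**Definition 2.1.** A square matrix is a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive). The map $F$ is a $P_0$-function ($P$-function) if for all $x\ne y$ there is an index $i$ with $x_i\neq y_i$ such that $(x_i-y_i)(F_i(x)-F_i(y))$ is nonnegative (positive).

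Monotone maps are $P_0$-functions. A continuously differentiable map on $\mathbb R^n$ is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices [13]. We have $|\phi_p(a,b)-\phi_p(a,b')|\le2|b-b'|$, and $|\phi_p(a,b)|\ge c_p|\min\{a,b\}|$ for some $c_p>0$ [2, Property 2.2].

**Lemma 2.1** ([7]; [2, Sections 3 and 4]). *Let $F$ be a $P_0$-function.*

(a) *For $\varepsilon>0$, $F_\varepsilon$ is a $P$-function, its Jacobians are $P$-matrices, and the NCP for $F_\varepsilon$ has a unique solution $x(\varepsilon)$.*

(b) *$H_p$ is semismooth, and strongly semismooth if $F'$ is locally Lipschitz. For $\varepsilon>0$, every element of the Clarke Jacobian $\partial H_p(\varepsilon,x)$ is nonsingular.*

(c) *If $S$ is nonempty and bounded, $0<\varepsilon^k\to0$ and $\Phi_p(\varepsilon^k,x^k)\to0$, then $\{x^k\}$ is bounded.*

**Assumption A.** Either $F$ is a $P_0$-function and $S$ is nonempty and bounded, or $F$ is monotone and $S$ is nonempty.

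**Definition 2.2.** For $\mu>0$, a vector $u\ge0$ is a *$\mu$-solution* if $|F_{\mu,i}(u)|\le\mu$ whenever $u_i>0$, and $F_{\mu,i}(u)\ge-\mu$ whenever $u_i=0$.

A $\mu$-solution solves the NCP for $F_\mu-e$ for some vector $e$ with $\|e\|\le\mu$. Hence

$$\|H_p(\mu,u)\|\le2\mu. \tag{2}$$

**Lemma 2.2.** *Under Assumption A, the $\mu$-solutions are uniformly bounded for all sufficiently small $\mu$.*

**Proof.** In the first case this follows from (2) and Lemma 2.1(c). In the second, take $x^*\in S$. Complementarity gives $\langle u-x^*,F_\mu(u)-e-F(x^*)\rangle\le0$, so $\langle u-x^*,\mu u-e\rangle\le0$ by monotonicity. Therefore $\|u-x^*\|_2\le\|x^*\|_2+\sqrt n$. □

Since $x(\mu)$ is a $\mu$-solution, the set $T$ of its accumulation points as $\mu\downarrow0$ is a nonempty compact subset of $S$ under Assumption A.

**Definition 2.3.** For $x^*\in S$, let $\mathscr I=\{i:x_i^*>0\}$ and $\mathscr J=\{i:x_i^*=F_i(x^*)=0\}$. A set $\mathscr K$ is *active* if $\mathscr I\subseteq\mathscr K\subseteq\mathscr I\cup\mathscr J$. The *degeneracy* $d(x^*)$ is the largest algebraic multiplicity of the eigenvalue $0$ of $F'(x^*)_{\mathscr K\mathscr K}$ over all active sets $\mathscr K$.

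For a $P_0$-function, $d(x^*)=0$ says that all active principal minors are positive, which is $R$-regularity. The coefficients of a characteristic polynomial are, up to sign, sums of principal minors. Consequently every active set has a partition

$$\mathscr K=\mathscr A\cup\mathscr B,\qquad \det F'(x^*)_{\mathscr A\mathscr A}\ne0,\qquad |\mathscr B|\le d(x^*), \tag{3}$$

where the empty determinant equals $1$.

## 3. Properties of a Newton–bisection procedure

In this section $F$ is a $P_0$-function. We first show that the regularized problem amplifies errors by at most a power of $1/\mu$.

**Lemma 3.1.** *Let $F$ be $L$-Lipschitz on a box $Q$, and let $0<\mu\le1$, $\kappa=(L+2)/\mu$ and $\tau>0$. Suppose that $x,y\in Q$ satisfy, for every $i$,*

$$|x_i-y_i|\le\tau\quad\text{or}\quad (x_i-y_i)(F_{\mu,i}(x)-F_{\mu,i}(y))\le2\tau|x_i-y_i|. \tag{4}$$

*Then $\|x-y\|\le\kappa^n\tau$.*

**Proof.** Let $\Delta=x-y$ and suppose that $\|\Delta\|>\kappa^n\tau$. Then one of the $n$ intervals $(\kappa^m\tau,\kappa^{m+1}\tau]$, $0\le m<n$, contains none of the numbers $|\Delta_i|$. For this $m$, put $y_i'=y_i$ if $|\Delta_i|>\kappa^{m+1}\tau$, and $y_i'=x_i$ otherwise. Then $y'\in Q$, $y'\ne x$ and $\|y'-y\|\le\kappa^m\tau$.

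The $P_0$ property gives an index $i$ with $|\Delta_i|>\kappa^{m+1}\tau$ and $\Delta_i(F_i(x)-F_i(y'))\ge0$. Hence

$$\Delta_i(F_{\mu,i}(x)-F_{\mu,i}(y))\ge\mu\Delta_i^2-L\kappa^m\tau|\Delta_i|>2\kappa^m\tau|\Delta_i|,$$

which contradicts (4). □

We next define a *trial*. Its data are integers $\ell,g\ge1$, disjoint index sets $\mathscr A$ and $\mathscr B=\{i_1,\dots,i_j\}$, and a center $w\in\{0,1/g,2/g,\dots,g\}^n$. Put

$$\mu=2^{-\ell},\qquad h=1/g,\qquad b=((n+1)^2+2)\ell,\qquad N_m=\Big\lceil\log_2\frac{b+1}{m}\Big\rceil\quad(1\le m\le b).$$

All points in the trial have $x_i=0$ for $i\notin\mathscr A\cup\mathscr B$. A *correction* is the Newton step

$$x_{\mathscr A}\leftarrow x_{\mathscr A}-\big[F_\mu'(x)_{\mathscr A\mathscr A}\big]^{-1}F_{\mu,\mathscr A}(x).$$

It is defined by Lemma 2.1(a), and it does nothing if $\mathscr A=\emptyset$.

**Procedure $B_q$** ($1\le q\le j$). The values of $x_{i_{q+1}},\dots,x_{i_j}$ are given. Write $i=i_q$. To *probe* a value $t$ means to set $x_i=t$ and complete the point $x$ as specified in Step 3.

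(*Step 1*) Probe $w_i-h$, obtaining $x^-$, and return $x^-$ if $F_{\mu,i}(x^-)\ge0$. Probe $w_i+h$, obtaining $x^+$, and return $x^+$ if $F_{\mu,i}(x^+)\le0$.

(*Step 2*) For $m=1,\dots,b$, probe $(x_i^-+x_i^+)/2$. The resulting point replaces $x^-$ if $F_{\mu,i}$ is negative there, and replaces $x^+$ otherwise. Then return $x^+$.

(*Step 3: completing a probe*) If $q\ge2$, call $B_{q-1}$. If $q=1$, a probe in Step 1 makes $N_1$ corrections starting from $w_{\mathscr A}$. The $m$th probe in Step 2 makes $N_m$ corrections starting from the $\mathscr A$-part of the result of the preceding probe.

The trial computes a point $x$ by calling $B_j$ or, if $\mathscr B=\emptyset$, by making $N_1$ corrections from $w_{\mathscr A}$. It outputs $u=\max\{x,0\}$, and it *succeeds* if $u$ is a $\mu$-solution.

**Proposition 3.1.** *A trial uses $O(\ell^{|\mathscr B|})$ evaluations if $\mathscr B\ne\emptyset$, and $O(1+\log\ell)$ evaluations otherwise. The constants depend only on $n$.*

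**Proof.** We have

$$\sum_{m=1}^bN_m\le b+\log_2\frac{(b+1)^b}{b!}\le b+(b+1)\log_2e .$$

Thus $B_1$ uses $O(b)$ evaluations. For $q\ge2$, $B_q$ calls $B_{q-1}$ at most $b+2$ times. If $\mathscr B=\emptyset$, the cost is $O(N_1)$. □

So the block $\mathscr A$ costs only a bounded number of evaluations per probe on average. The next result shows that these few corrections are enough.

**Proposition 3.2.** *Let $x^*\in S$. Suppose that $d=n$, or that $F'$ is locally Lipschitz and $d(x^*)\le d$. Then there are integers $g,\ell_0$ and an open neighborhood $U$ of $x^*$ with the following property. If $\ell\ge\ell_0$ and $x(2^{-\ell})\in U$, then some trial with these values of $\ell$ and $g$ and with $|\mathscr B|\le d$ succeeds.*

**Proof.** For each active set $\mathscr K$ fix a partition as in (3), taking instead $\mathscr A=\emptyset$ if $d=n$. Note that $F_{\mathscr A}(x^*)=0$ and that $x^*$ vanishes outside $\mathscr K$.

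By the implicit function theorem and the local theory of Newton's method, there are $\rho>0$ and $\Lambda\ge1$, common to these finitely many partitions, with the following properties. For $|\mu|\le\rho$ and $\|t-x^*_{\mathscr B}\|\le\rho$, the equation $F_{\mu,\mathscr A}(v,t,0)=0$ has a solution $v(\mu,t)$ that is $\Lambda$-Lipschitz in $(\mu,t)$ and satisfies $v(0,x^*_{\mathscr B})=x^*_{\mathscr A}$. Moreover, a correction replaces the *scaled error*

$$E=\Lambda\|x_{\mathscr A}-v(\mu,x_{\mathscr B})\|$$

by at most $E^2$, provided $E\le1/2$. These statements are vacuous for $\mathscr A=\emptyset$.

Choose $g\ge\|x^*\|$ so large that $2h\le\rho$ and $4\Lambda^2h\le1$. Choose a center $w$ with $\|w-x^*\|\le h/2$. Let $U$ be a small open ball about $x^*$ of radius at most $h/2$, and let $\ell_0$ be large. Then $\mu\le h$, and the support $\mathscr K$ of $y=x(\mu)\in U$ is an active set. We show that the trial with the partition of this $\mathscr K$ succeeds. Let $L$ be a Lipschitz constant of $F$ on $Q=\{x:\|x-x^*\|\le1\}$, and put

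$$\kappa=(L+2)/\mu,\qquad \tau_q=\kappa^{(n+1)q}(L+1)2^{-b}.$$

*The corrections.* We claim that every probe of $B_1$ ends with $E\le2^{-b-1}$. All probed values satisfy $\|x_{\mathscr B}-x^*_{\mathscr B}\|\le3h/2$. A start from $w_{\mathscr A}$ therefore has

$$E\le\Lambda(h/2+3\Lambda h/2)\le1/2,$$

and $N_1$ corrections suffice. This also covers the case $\mathscr B=\emptyset$. In the $m$th probe of Step 2, $x_{\mathscr B}$ has moved by $2h2^{-m}$ since the preceding probe. By induction, the initial scaled error is at most

$$2\Lambda^2h2^{-m}+2^{-b-1}\le2^{-m}.$$

Since $m2^{N_m}\ge b+1$, the claim follows. Consequently all points produced by probes lie in $Q$ and satisfy $\|F_{\mu,\mathscr A}(x)\|\le\tau_0$.

*The bisections.* Call $x$ *$\tau$-accurate* at $i\in\mathscr A$ if $|F_{\mu,i}(x)|\le\tau$. Call it $\tau$-accurate at $i\in\mathscr B$ if $|x_i-w_i|\le h$ and

$$x_i<w_i+h\ \Rightarrow\ F_{\mu,i}(x)\ge-\tau,\qquad x_i>w_i-h\ \Rightarrow\ F_{\mu,i}(x)\le\tau .$$

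Two points that are $\tau$-accurate at $i$ satisfy the second alternative in (4).

We show by induction that the output of $B_q$ is $\tau_q$-accurate on $\mathscr A\cup\{i_1,\dots,i_q\}$. Its probes are $\tau_{q-1}$-accurate on $\mathscr A\cup\{i_1,\dots,i_{q-1}\}$, so only the index $i_q$ needs attention. A point returned in Step 1 is $0$-accurate there. After Step 2, the points $x^\pm$ differ by $2h2^{-b}\le\tau_0$ in coordinate $i_q$, and they agree outside $\mathscr A\cup\{i_1,\dots,i_q\}$. Lemma 3.1 gives $\|x^+-x^-\|\le\kappa^n\tau_{q-1}$. Hence

$$0\le F_{\mu,i_q}(x^+)\le F_{\mu,i_q}(x^+)-F_{\mu,i_q}(x^-)\le(L+1)\kappa^n\tau_{q-1}\le\tau_q .$$

*The output.* The final point $x$ is $\tau_j$-accurate on $\mathscr K$. So is $y$, because $F_{\mu,\mathscr K}(y)=0$ and $\|y-w\|\le h$. Both points vanish outside $\mathscr K$. By Lemma 3.1 and $y\ge0$, we get $\|u-y\|\le\|x-y\|\le\kappa^n\tau_j$. Since $j\le n$,

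$$\|F_\mu(u)-F_\mu(y)\|\le\kappa^{n+1}\tau_j\le(L+2)^{(n+1)^2}(L+1)\mu^2\le\mu$$

for large $\ell_0$. Finally, $F_\mu(y)\ge0$, $F_{\mu,\mathscr K}(y)=0$, and $u$ vanishes outside $\mathscr K$. Thus $u$ is a $\mu$-solution. □

## 4. Safeguarded regularization semismooth Newton method

The *safeguard* works in stages $s=1,2,\dots$. Stage $s$ uses $\ell=2^s$, that is, $\mu_s=2^{-2^s}$. It runs through all trials with $1\le g\le s$, ordered first by increasing $|\mathscr B|$ and then by increasing $g$, and stops at the first success.

The work is divided into *ticks* of one evaluation each. A stage that needs fewer than $2^s$ ticks idles until it has used $2^s$. At its last tick, a successful stage *releases* the pair $(\mu_s,u^s)$, where $u^s$ is the $\mu_s$-solution found.

**Algorithm 4.1.**

(*Step 0*) Choose $p>1$, $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $\bar\varepsilon>0$ with $\gamma\bar\varepsilon<1$, an integer $\bar l\ge0$, a point $x^0\in\mathbb R^n$ and $R_0>\|x^0\|$. Put $\bar z=(\bar\varepsilon,0)$, $z^0=(\bar\varepsilon,x^0)$ and $k=0$.

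(*Step 1*) Put $\beta_k=\gamma\min\{1,G_p(z^k)\}$. Choose $V_k\in\partial H_p(z^k)$ and solve
$$H_p(z^k)+V_k\Delta z^k=\beta_k\bar z .$$

(*Step 2*) Find the smallest $l\in\{0,\dots,\bar l\}$ such that $\|x^k+\delta^l\Delta x^k\|\le R_k$ and
$$G_p(z^k+\delta^l\Delta z^k)\le[1-2\sigma(1-\gamma\bar\varepsilon)\delta^l]\,G_p(z^k).$$
Put $\tilde z=z^k+\delta^l\Delta z^k$. If there is no such $l$, put $\tilde z=z^k$.

(*Step 3*) Advance the safeguard by one tick. If nothing is released, put $z^{k+1}=\tilde z$ and $R_{k+1}=R_k$. If $(\mu,u)$ is released, put $R_{k+1}=\max\{R_k,\|u\|+1\}$, and let $z^{k+1}$ be whichever of $\tilde z$ and $(\mu,u)$ has the smaller value of $G_p$.

(*Step 4*) Increase $k$ by one and return to Step 1.

Steps 1 and 2 are the iteration of [2] with $t=1$ and a truncated line search. Each iteration uses at most two linear systems and $\bar l+2$ new evaluations. The algorithm needs no knowledge of the degeneracy, of a Lipschitz constant, or of a bound on $S$.

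The first equation in Step 1 reads $\varepsilon^k+\Delta\varepsilon^k=\beta_k\bar\varepsilon$. Hence $\varepsilon^k>0$ for all $k$, and the algorithm is well defined for $P_0$-functions by Lemma 2.1(b). The values $G_p(z^k)$ are nonincreasing.

**Theorem 4.1.** *Let Assumption A hold, and let $\{z^k\}$ be generated by Algorithm 4.1 from any starting point. Then $\{z^k\}$ is bounded, $\varepsilon^k\to0$, and every accumulation point of $\{x^k\}$ solves the NCP. Moreover, there are $C,c>0$ such that*

$$\|H_p(z^k)\|+\|\Phi_p(x^k)\|\le C\exp(-ck^{1/d})\qquad\text{for all }k \tag{5}$$

*in each of the following cases:*

(a) *$d=n$;*

(b) *$F'$ is locally Lipschitz and $d\ge1$ is an integer with $d(x^*)\le d$ for all $x^*\in T$. This holds in particular if $d(x^*)\le d$ on $S$.*

**Proof.** By Lemma 2.2 the released points are bounded, and so is $\{R_k\}$. Since $\|x^k\|\le R_k$ and $G_p(z^k)\le G_p(z^0)$, the sequence $\{z^k\}$ is bounded.

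Cover the compact set $T$ by finitely many of the neighborhoods from Proposition 3.2, and let $g_0$ be the largest of the associated integers $g$. For all large $s$, the point $x(\mu_s)$ lies in one of these neighborhoods. Stage $s$ then contains a successful trial with $|\mathscr B|\le d$ and $g\le g_0$.

We estimate the work up to the first success using Proposition 3.1. There are at most $3^ns(s^2+1)^n$ trials with $|\mathscr B|<d$, and each costs $O(s2^{s(d-1)})$ evaluations. Their total cost is $o(2^{sd})$. Every other trial that is run has $|\mathscr B|=d$ and $g\le g_0$. The number of such trials is bounded independently of $s$, and each costs $O(2^{sd})$. Idling adds at most $2^s$ ticks.

Therefore there is a constant $C_1$ such that, for all large $s$, stage $s$ is successful and ends within the first $C_12^{sd}$ iterations. By Step 3 and (2),

$$\|H_p(z^k)\|_2\le2\sqrt{n+1}\,\mu_s\qquad\text{for }k\ge C_12^{sd}.$$

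For large $k$, the largest admissible $s$ satisfies $2^s\ge\frac12(k/C_1)^{1/d}$. This gives the bound on $H_p(z^k)$ in (5). The bound on the residual follows from

$$\|\Phi_p(x^k)\|\le\|\Phi_p(z^k)\|+2\varepsilon^k\|x^k\| .$$

Case (a) always applies, so the remaining assertions follow by continuity. □

Theorem 4.1 adds a rate to [2, Theorem 4.1] under the same hypotheses. It also needs no global Lipschitz condition in the monotone case. We now show that the safeguard does not disturb fast local convergence.

**Theorem 4.2.** *Let Assumption A hold. Suppose that, for some $x^*\in S$, all elements of $\partial H_p(z^*)$ are nonsingular, where $z^*=(0,x^*)$. Then $z^k\to z^*$, $z^{k+1}=z^k+\Delta z^k$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad \varepsilon^{k+1}=o(\varepsilon^k).$$

*If $F'$ is Lipschitz near $x^*$, the right-hand sides improve to $O(\|z^k-z^*\|^2)$ and $O((\varepsilon^k)^2)$.*

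**Proof.** For $a',b'>0$ we have

$$\phi_p(a+a',b+b')-\phi_p(a,b)\le\|(a',b')\|_p-a'-b'<0 .$$

Since $F_\varepsilon$ is a $P$-function for $\varepsilon>0$, it follows that $\Phi_p(\varepsilon,\cdot)$ is injective.

By Clarke's inverse function theorem [4, Theorem 7.1.1], $H_p$ is a bi-Lipschitz map from a neighborhood of $z^*$ onto a neighborhood of $0$. By the injectivity just shown, every $z$ with $\varepsilon>0$ and $H_p(z)$ small lies in the first neighborhood. Theorem 4.1 and (2) now give $z^k\to z^*$ and $u^s\to x^*$. In particular, $\lim R_k\ge\|x^*\|+1$.

The inverses $V_k^{-1}$ are bounded for large $k$ [15], and $\beta_k=O(\|z^k-z^*\|^2)$. Semismoothness yields

$$z^k+\Delta z^k-z^*=-V_k^{-1}\big[H_p(z^k)-V_k(z^k-z^*)-\beta_k\bar z\big]=o(\|z^k-z^*\|).$$

If $F'$ is Lipschitz near $x^*$, the last term is $O(\|z^k-z^*\|^2)$. Hence Step 2 eventually accepts $l=0$. Since $G_p(z^{k+1})\le G_p(\tilde z)$, the bi-Lipschitz property gives the stated rates for $z^k$.

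Thus $\|H_p(z^k)\|$ decays faster than any geometric sequence. A pair released in iteration $k$ has $2^s\le k+1$, so $\|H_p(\mu_s,u^s)\|\ge\mu_s\ge2^{-k-1}$. Such a pair is rejected when $k$ is large. From then on $\varepsilon^{k+1}=\gamma\bar\varepsilon\,G_p(z^k)$, which gives the rates for $\varepsilon^k$. □

## 5. Optimality of the exponent

Let $r\in\{2,3,\dots,\infty\}$. A *method* generates points $x^1,x^2,\dots$, each a measurable function of a random seed and of the values and derivatives of $F$, up to order $r$, at the earlier points. Algorithm 4.1 uses a bounded number of such points per iteration, so the following theorem shows that the exponent in (5) is sharp.

**Theorem 5.1.** *Let $1\le d\le n$. There is a probability distribution on $P_0$-functions $F\in C^r(\mathbb R^n,\mathbb R^n)$, each having a unique NCP solution $x^*$, with $x^*>0$ and $d(x^*)=d$, such that the following holds for every method. Almost surely there is a constant $C<\infty$ such that, for infinitely many $k$,*

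$$\min_{i\le k}\|\Phi_p(x^i)\|\ge\begin{cases}\exp(-Ck^{1/d})&\text{if }r<\infty,\\ \exp(-Ck^{1/d}\log k)&\text{if }r=\infty.\end{cases}$$

By Fubini's theorem, every method therefore has a fixed problem on which this bound holds almost surely.

It suffices to treat $n=d$, since we may append the components $F_i(x)=x_i-1$ for $i>d$. The auxiliary symbols below are local to this section. Until the final proof, $C$ and $c$ denote positive constants depending only on $d$, $r$ and $p$.

**The matrix.** Each minor of a unit lower triangular $d\times d$ matrix is a polynomial in its entries below the diagonal. Fix such a matrix $M$ at which all of these polynomials that are not identically zero are nonzero. If $M_1,M_2$ are unit lower triangular and close to $M$, their corresponding minors have the same sign. By the Cauchy–Binet formula,

$$M_1DM_2^{\mathrm T}\ \text{ is a }P_0\text{-matrix for every diagonal matrix }D\ge0. \tag{6}$$

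**The hidden coordinates.** Take a large integer $b_1$. For $m\ge1$ and $1\le j\le d$, put

$$b_m=b_1(4d)^{m-1},\qquad \nu_m=3^{-b_m},\qquad \lambda_{m,j}=\nu_m^{4(d-j)},\qquad \eta_{m,j}=\nu_m^2\lambda_{m,j}/10 .$$

Put also $\eta_{0,j}=1$. The *nodes* of scale $m$ and level $j$ are the points of $\lambda_{m,j}\mathbb Z^{d-j}$. For $j=d$ there is a single node. Each node $v$ carries a number

$$\xi_v=\sum_{t=1}^{b_m}\sigma_{v,t}3^{-t},$$

where all *digits* $\sigma_{v,t}$ are independent uniform signs.

Let $\chi\ge0$ be a $C^\infty$ function supported in $[-1,1]^{d-j}$ whose integer translates sum to one; for $j=d$, take $\chi=1$. With $x'=(x_{j+1},\dots,x_d)$, define

$$f_j^m(x)=\nu_m\lambda_{m,j}\sum_v\xi_v\,\chi\Big(\frac{x'-v}{\lambda_{m,j}}\Big),\qquad y^0(x)=M^{\mathrm T}(x-x^\circ),\qquad y^m=y^{m-1}-f^m .$$

Here $x^\circ=(\omega,\dots,\omega)$, with $\omega$ large. The function $y_j^m$ equals $x_j$ plus a function of $x_{j+1},\dots,x_d$. Moreover, $\|f^m\|\le\nu_m/2$ and $\|(f^m)'\|\le C\nu_m$.

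Since $\nu_{m+1}=\nu_m^{4d}$, we have for $m'>m\ge0$

$$\|y^{m'}-y^m\|\le\nu_{m+1},\qquad 4\eta_{m',j}\le\nu_{m+1}\le\eta_{m,j}/2 .$$

Consequently, for $m'>m\ge0$,

$$|y_j^m(x)|>\eta_{m,j}\ \Longrightarrow\ y_j^{m'}(x)\text{ has the same sign as }y_j^m(x)\text{, and }|y_j^{m'}(x)|>4\eta_{m',j}. \tag{7}$$

**The map.** Choose three $C^\infty$ functions on $\mathbb R$:

- $\theta$ is odd, $\theta=0$ on $[-1,1]$, $\theta'>0$ on $(1,4)$, and $\theta=1$ on $[4,\infty)$;
- $\psi$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$;
- $\theta_0$ is nondecreasing, vanishes on $[-1,1]$, and $\theta_0(t)-t$ is bounded.

Then $|\psi'|\le C\theta'$. Let $a_m=\nu_m^{8dr+1}$ if $r<\infty$, and $a_m=\nu_m^m$ if $r=\infty$. For a small $\zeta>0$, put

$$E_j^0=\theta_0(y_j^0),\qquad E_j^m=a_m\zeta^j\,\theta\Big(\frac{y_j^m}{\eta_{m,j}}\Big)\prod_{i<j}\psi\Big(\frac{y_i^m}{\eta_{m,i}}\Big),\qquad F=M\sum_{m\ge0}E^m .$$

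**Proposition 5.1.** *If $\zeta$ is small and $b_1,\omega$ are large, then for every choice of the digits $F$ is a $C^r$ $P_0$-function. The NCP has a unique solution $x^*$, and $x^*>0$, $F'(x^*)=0$. Furthermore, for $m\ge1$,*

$$|y_j^m(x)|>2\eta_{m,j}\ \text{ for some }j\quad\Longrightarrow\quad\|\Phi_p(x)\|\ge ca_m. \tag{8}$$

**Proof.** For $m\ge1$, the derivatives of $y^m$ of order $q\ge1$ are $O(\nu_m^{-4dq})$, and $1/\eta_{m,j}\le\nu_m^{-4d}$. The derivatives of $E^m$ of order $q$ are thus $O(a_m\nu_m^{-8dq})$. Hence $F\in C^r$, and the series may be differentiated termwise.

Regard $E^m$ as a function of $y^m$. Its Jacobian is lower triangular, with diagonal entries $D_i^m\ge0$. Since $|\psi'|\le C\theta'$, the entries below $D_i^m$ are at most $C\zeta D_i^m$ in modulus. If $D_i^m\neq0$, then $|y_i^m|>\eta_{m,i}$ and, when $m\ge1$, also $|y_i^m|<4\eta_{m,i}$. By (7), for each $x$ and $i$ this happens for at most one $m$. Therefore

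$$F'(x)=MVDM_2^{\mathrm T},$$

where $D\ge0$ is diagonal, $V$ is unit lower triangular and within $C\zeta$ of the identity, and the $i$th column of $M_2$ is $\nabla y_i^m(x)$ for some $m=m(i)$. The matrix $M_2$ is unit lower triangular and within $C\nu_1$ of $M$. By (6), $F$ is a $P_0$-function.

Next, $\|F(x)-MM^{\mathrm T}(x-x^\circ)\|\le C$. The standard error bound for positive definite linear complementarity problems gives

$$\|x-x^\circ\|\le C\|\min\{x,MM^{\mathrm T}(x-x^\circ)\}\|,$$

with $C$ independent of $\omega$. So $\|\min\{x,F(x)\}\|\le1$ implies $\|x-x^\circ\|\le C$. For large $\omega$ this forces all $x_i\ge2$, and hence $\min\{x,F(x)\}=F(x)$. We conclude that

$$\|\Phi_p(x)\|\ge c_p\min\{1,\|F(x)\|\}. \tag{9}$$

Every zero of $F$ also satisfies $\|x-x^\circ\|\le C$ and is therefore positive. Thus the solutions of the NCP are exactly the zeros of $F$.

To prove (8), take the first index $j$ with $|y_j^m(x)|>2\eta_{m,j}$. Then $|E_j^m(x)|\ge a_m\zeta^d\theta(2)$. By (7), all nonzero terms of $\sum_{m'}E_j^{m'}(x)$ have the same sign. Hence $\|F(x)\|\ge ca_m$, and (8) follows from (9).

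By (8), every solution is a zero of $y^\infty=\lim y^m$. This map is triangular, so it has exactly one zero $x^*$. At that point $|y_j^m|\le\eta_{m,j}/2$ for all $m$ and $j$. Thus every $E^m$ vanishes near $x^*$, and $F(x^*)=0$, $F'(x^*)=0$. □

**Proposition 5.2.** *Let $b_1$ be large, $m\ge1$, $7N\le3^{b_m}$ and $\Gamma=3^d2^{3^d}$. For any method, with probability at least $1-N(\Gamma/b_m)^d$, each of the first $N$ points has residual at least $ca_m$.*

**Proof.** Condition on the seed and on the digits of all scales other than $m$, and drop the index $m$ from $b,\nu,\lambda,\eta,f$ and $y$. We reveal the remaining digits gradually. A node is *exhausted* once all its digits have been revealed.

A *request of level $j$* is a point $z=(z_j,z')\in\mathbb R^{d-j+1}$. Its cube $Q_j(z)$ has center $z$ and radius $\rho_j=\nu^3\lambda_j$. Its *relevant* nodes are the nodes of level $j$ within distance $\lambda_j+\rho_j$ of $z'$. There are at most $3^d$ of them, and they determine $f_j$ on $Q_j(z)$. Each point generated by the method is treated as a request of level $1$. Requests are processed as follows.

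1. While no relevant node is exhausted, perform a *round*. Compute the value $\hat y$ of $y_j(z)$ with the unrevealed digits of scale $m$ replaced by zero. Choose $s\in\{-1,1\}$ with $s\hat y\ge0$. Reveal the next digit of every relevant node. If all these digits equal $-s$, the request ends in a *miss*.
2. If the request has not ended in a miss and some relevant node is exhausted, it is a *hit*. Reveal all digits of all relevant nodes. If $j<d$, issue the request $z'$ of level $j+1$, unless the projection of $Q_j(z)$ is contained in the cube of an earlier request of level $j+1$.

*The revealed digits answer the method.* In a miss, each relevant $\xi_v$ differs from its value before the last round by at least $3^{-b}/2$ in the direction $-s$. Hence $sy_j(z)\ge\nu^2\lambda_j/2=5\eta_j$. Since $y_j$ is $C$-Lipschitz and $C\rho_j\le\eta_j$ for large $b_1$, we get $sy_j\ge4\eta_j$ on $Q_j(z)$.

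By downward induction on $j$, one of the following holds once a request has been processed:

- (i) for some $i\ge j$, the revealed digits determine $f_j,\dots,f_{i-1}$ on $Q_j(z)$, as well as a sign $s$ with $sy_i\ge4\eta_i$ there;
- (ii) they determine $f_j,\dots,f_d$ on $Q_j(z)$, and a hit of level $d$ has occurred.

For $j=1$, both cases determine $F$ on $Q_1(z)$. This is clear in case (ii). In case (i), by (7), the factors $\theta$ and $\psi$ with index $i$ equal $s$ and $0$ at all scales $m'\ge m$. The factors with smaller indices are known, and so are the terms of scale $m'<m$.

The next point of the method is therefore a function of the revealed digits. It follows that the unrevealed digits remain independent uniform signs throughout the process. If no hit of level $d$ occurs, then (i) holds for all $N$ points, and (8) gives the desired bound.

*Counting the requests.* Let $K_j\le N$ be the number of requests of level $j$, so that $K_1=N$. Let $K_{d+1}$ be $1$ if a hit of level $d$ occurs, and $0$ otherwise. Call a node *heavy* if all its $b$ digits were revealed in rounds. We claim that $K_{j+1}$ is at most the number of heavy nodes of level $j$. For $j=d$ this is clear, because there is only one node.

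Let $j<d$. The relevant nodes of one request are within $3\lambda_j$ of each other. By induction, after $t$ requests of level $j$ every exhausted node is within $3t\lambda_j$ of a heavy node. Hence each hit can be assigned a heavy node within $3N\lambda_j$ of its point $z'$.

Suppose that a hit issues a request, and that a later hit is assigned the same heavy node. The projected cube of the later hit then lies within distance

$$(6N+1)\lambda_j\le\lambda_j/\nu=\rho_{j+1}$$

of that request. So the later hit issues no request. This proves the claim.

Given the past, each round ends in a miss with probability at least $2^{-3^d}$. The rounds of one request therefore reveal at most $\Gamma$ digits in conditional expectation. Each heavy node accounts for $b$ of these digits, so

$$\mathbb E K_{j+1}\le(\Gamma/b)\,\mathbb E K_j .$$

Thus $\mathbb P(K_{d+1}=1)\le N(\Gamma/b)^d$. □

**Proof of Theorem 5.1.** By Proposition 5.1, the functions $F$ have the required properties; in particular, $F'(x^*)=0$ and $x^*>0$ give $d(x^*)=d$.

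Fix $\tau\in(0,1)$ and put $k_m=\lfloor\tau(b_m/\Gamma)^d\rfloor$. For large $m$ we have $7k_m\le3^{b_m}$. By Proposition 5.2, the event

$$\min_{i\le k_m}\|\Phi_p(x^i)\|\ge ca_m$$

has probability at least $1-\tau$. By Fatou's lemma, it occurs for infinitely many $m$ with probability at least $1-\tau$.

Now $b_m=O(k_m^{1/d})$ and $m=O(\log k_m)$. Hence $\log(1/a_m)$ is $O(k_m^{1/d})$ if $r<\infty$, and $O(k_m^{1/d}\log k_m)$ if $r=\infty$. Letting $\tau\downarrow0$ completes the proof. □

## 6. Conclusions

For $P_0$ problems with a nonempty bounded solution set, a locally Lipschitz Jacobian and degeneracy at most $d\ge1$, the best residual rate that can be guaranteed has the form $\exp(-ck^{1/d})$. A safeguarded regularization semismooth Newton method attains it for every $p>1$ without knowing $d$. Among these classes, linear convergence can be guaranteed exactly when $d=1$.

These results concern the residuals of the safeguarded method. We claim no rate for the unmodified algorithm of [2], and no convergence of the whole sequence when solutions are not isolated. The constants in (5) depend on the problem and include a search over index sets and coarse grids, which is exponential in $n$. We have not tested the safeguard numerically.
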